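# Load Balancing with Nonconvex Constraints: Exact Equilibria in Polynomial Time, with Application to Electric Vehicle Charging and Weighted Congestion Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An electric vehicle (EV) that must charge without interruption can only choose when to start. Gan, Topcu, and Low gave a randomized algorithm for scheduling such loads, and showed that it stops precisely at the pure Nash equilibria of a game with a quadratic potential. They did not bound the time needed to find one. For loads with different power ratings, the usual potential argument gives only an exponential bound, even when the number of time slots is fixed.

We prove that an exact equilibrium can be computed in polynomial time for every fixed number of time slots. The number of loads, their ratings, their individual costs, and the slot lengths are arbitrary. The same algorithm finds an exact pure Nash equilibrium of every weighted congestion game with affine latencies and a fixed number of resources, with no restriction on the strategy sets. In the class of problems that it solves, global optimization is NP-hard and every sequence of improving moves can be exponentially long. The algorithm never worsens its initial schedule, so it also gives a fully polynomial approximation scheme for EV scheduling whose output is an exact equilibrium.

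## I. Introduction

Uncoordinated charging of EVs adds to the evening peak of a distribution network, while coordinated charging can fill the overnight valley. Coordination is hardest when every EV must charge at its own rated power without interruption, because its admissible profiles then form a discrete set. Finding the flattest aggregate demand is NP-hard already with two time slots, where it contains number partitioning.

A natural substitute for an optimal schedule is one that no single EV can improve. If the electricity price is proportional to the aggregate demand, these schedules are the pure Nash equilibria: no owner gains by departing from them. This paper asks whether such a schedule can be found efficiently.

With a fixed number of slots and identical ratings, the aggregate demand takes polynomially many values and dynamic programming suffices. With different ratings it can take exponentially many values. A large load may also be so close to indifference that its decision depends on the smallest loads in the system.

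### Literature review

Gan, Topcu, and Low [1] prove that their algorithm converges almost surely to a stationary profile when the admissible sets are finite. They identify the stationary profiles with the Nash equilibria, and bound their suboptimality ratio by $O(1/n)$ for $n$ loads. A related game of starting times is studied in [2]. Later algorithms for nonconvex aggregative problems have explicit convergence rates [3], [4], but they return approximate minimizers, which need not be equilibria.

With constant-power charging, the game is a weighted congestion game with affine latencies. Such games have a potential [5], so computing an equilibrium belongs to the local search class PLS [6]. When the number of resources is unbounded, congestion games are PLS-complete [7]. Weighted games remain so with identity latencies, and on series-parallel networks [8].

The positive results for weighted players surveyed in [8] concern parallel links, where every strategy is a single resource [9], [10]. On parallel links one can also convert a given assignment into an equilibrium without increasing its makespan [11]. For general strategy sets, there are algorithms for approximate equilibria [12] and approximate local optima [13]. We are not aware of an earlier polynomial algorithm for exact equilibria with general strategy sets and arbitrary weights on a fixed number of resources.

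### Summary of contributions

First, we give a deterministic algorithm that finds an exact stationary profile in polynomial time for every fixed number of slots (Theorem 1). Each load may choose among arbitrary integer shapes of polynomially bounded height, scaled by a rating written in binary.

Second, we show that no rule for selecting improving moves can prove this theorem. There are instances with six slots in which every improving path from a given profile to a stationary one is exponentially long (Proposition 1).

Third, we draw two consequences. For EV charging, an exact equilibrium with any prescribed suboptimality ratio $\zeta$ can be found in time polynomial in the input length and $1/\zeta$ (Corollary 1). For weighted affine congestion games, exact equilibria can be found in polynomial time when the number of resources is fixed (Corollary 2).

## II. Problem Formulation

### A. The load balancing problem

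There are $d$ slots and $n$ loads. Slot $t$ has an integer weight $a_t\ge0$, and $A:=\mathrm{diag}(a_1,\dots,a_d)$. Let $B\ge1$ be an integer. Load $i$ has a positive integer *rating* $w_i$ and a nonempty list of *shapes* $U_i\subseteq\{-B,\dots,B\}^d$. Its admissible set is $\mathbb X_i:=w_iU_i$, and choosing $z\in\mathbb X_i$ incurs an integer cost $c_i(z)$. Number the loads so that
$$w_1\ge w_2\ge\dots\ge w_n .$$
A *profile* is a point $x\in\prod_i\mathbb X_i$. Its objective value is
$$L(x):=\Big\langle \sum_i x_i,\;A\sum_i x_i\Big\rangle+\sum_i c_i(x_i).\tag{1}$$
All numbers are written in binary, and $\ell$ denotes the input length. Rational data are handled by clearing denominators.

**Definition 1.** A *move* $\mu=(i,z,z')$ consists of a load $i$ and distinct $z,z'\in\mathbb X_i$. Its displacement is $v_\mu:=z'-z$. If $x_i=z$, then $x^\mu$ denotes $x$ with $x_i$ replaced by $z'$, and $\mu$ is *improving* at $x$ if $L(x^\mu)<L(x)$. A profile is *stationary* if no move is improving at it.

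The problem is to find a stationary profile. Throughout, $\|\cdot\|$ is the Euclidean norm, $\Pi_V$ is the orthogonal projection onto a subspace $V$, and $\mathrm{dist}$ is the distance from a point to a set in the maximum norm.

### B. Application to EV charging

Let $a_t$ be the length of slot $t$, and let $b\in\mathbb Z^d$ be the base load. For an EV charging at constant power $w_i$, the shapes are the indicator vectors of its admissible charging intervals, so $B=1$. Larger values of $B$ describe patterns with several power levels. With $c_i(z)=2\langle b,Az\rangle$, the objective (1) differs by a constant from the objective of [1],
$$J(x):=\sum_t a_t\Big(b_t+\sum_i x_{i,t}\Big)^2 .$$

Time shifts of one pattern have equal energy and equal $\langle z,Az\rangle$. It follows that $J(x)-2\langle b+\sum_jx_j,Ax_i\rangle$ does not depend on $x_i$. Hence Definition 1 describes the Nash equilibria of the game in which EV $i$ pays $\langle b+\sum_jx_j,Ax_i\rangle$.

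By [1, Theorem 3], these equilibria are exactly the profiles that the randomized algorithm of [1] never leaves. That theorem assumes Lipschitz charging profiles. This can be arranged, without changing any inner product, by replacing each slot indicator with a tent function of height $\sqrt3$.

## III. A Polynomial-Time Algorithm

The main result is the following.

**Theorem 1.** *Given any profile $x^{(0)}$, Algorithm 1 below returns a stationary profile $x$ with $L(x)\le L(x^{(0)})$. It is deterministic and runs in time $(B\ell)^{2^{O(d)}}$.*

For fixed $d$, the time is thus polynomial in $B$ and in the number of bits of the ratings, slot weights, and costs. The proof is assembled in Appendix G from the statements of this section.

### Failure of improvement dynamics

**Proposition 1.** *There is an absolute constant $B$ with the following property. For every $m$, some instance with $d=6$, $A=I$, $2m+2$ loads, and numbers of $O(m)$ bits has a profile from which every sequence of improving moves ending at a stationary profile has length at least $2^m$.*

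An efficient algorithm must therefore do more than follow improving moves. The proposition is proved in Appendix A, by a construction that uses the individual costs $c_i$.

### Idea of the algorithm

Define the *price* created by the $k$ largest loads as
$$y_k(x):=A(x_1+\dots+x_k).$$
Telescoping (1) gives
$$L(x)=\sum_{k=1}^n\Big[\langle x_k,\,2y_k(x)-Ax_k\rangle+c_k(x_k)\Big].\tag{2}$$
To minimize $L$ within an error $\delta$, a dynamic program therefore needs $y_k$ only to a precision of about $\delta/w_k$. For small $\delta$ this still leaves exponentially many states.

We halve $\delta$ repeatedly. Each time, we add a penalty that keeps $y_k$ near a set $\Omega_k$ containing its current value. The set must meet two requirements:

- It must be closed under the moves available at nearly optimal profiles, so that the penalty never blocks an improving move.
- It must be covered by polynomially many small balls, so that the dynamic program stays small.

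The two requirements are compatible for the following reason. The prices $y_k$ at which one of the first $k$ loads can move between two nearly optimal profiles lie near a few surfaces, each almost orthogonal to the move. Moving in a direction thus restricts the price in that direction to a few narrow ranges.

### Algorithm statement

*Parameters.* Put
$$\kappa:=(2dB)^d,\qquad \gamma_j:=9d(8\kappa)^{j-1},\qquad \epsilon:=\frac1{4\kappa\gamma_d},$$
$$\Delta:=1+(ndBw_1)^2\max_t a_t+2\sum_i\max_{z}|c_i(z)|.$$
Let $S$ be the least integer with $2^{S-1}\ge\Delta$, and define
$$\delta_s:=2^{S-1-s},\qquad \lambda:=\frac{\epsilon}{2nS},\qquad r_{s,k}:=\frac{\delta_s}{\lambda w_k}.$$

*Penalties.* The algorithm builds compact sets $\Omega_{s,k}\subseteq\mathbb R^d$, starting from $\Omega_{0,k}=\{0\}$. They define
$$h_{s,k}(y):=\lambda w_k\sum_{t=1}^{s}\mathrm{dist}(y,\Omega_{t,k}),\qquad \Psi_s(x):=L(x)+\sum_{k=1}^n h_{s,k}(y_k(x)).$$
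In particular, $\Psi_0=L$, and $h_{s,k}$ is Lipschitz with constant $\epsilon w_k/(2n)$. For a move $\mu=(i,z,z')$ and profiles with $x_i=z$, define
$$F_{s,\mu}(x):=\Psi_s(x)+\Psi_s(x^\mu)+\sum_{k=1}^n\big|h_{s,k}(y_k(x^\mu))-h_{s,k}(y_k(x))\big|.\tag{3}$$

*Dynamic program.* By (2), both $\Psi_s$ and $F_{s,\mu}$ have the form
$$F(x)=\sum_j f_j(x_j,y_j(x)),$$
where each $f_j(z,\cdot)$ is Lipschitz with constant $8dBw_j$. For such an $F$, the procedure $\mathrm{Search}(F,s,k)$ works as follows. Let $\eta:=\delta_s/(8dBn^2)$, and partition $\mathbb R^d$ into cubic *$j$-cells* of side $\eta/(dw_j)$. Start from the empty partial profile. For $j=1,\dots,n$:

1. Extend every kept partial profile by every choice of $x_j$ allowed in the domain of $F$.
2. Discard the extensions with $\mathrm{dist}(y_j,\Omega_{s,j})>3r_{s,j}$.
3. Label each remaining extension by the $j$-cell of $y_j$ and, if $j>k$, also by the $k$-cell of $y_k$. For each label, keep one extension with the least value of $f_1+\dots+f_j$.

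The output is the list of profiles kept at the end.

*Jumps.* Let $\mathcal V$ be the family of nonzero subspaces spanned by vectors of $\{-2B,\dots,2B\}^d$. It is closed under sums, and $|\mathcal V|\le(4B+1)^{d^2}$. Fix $s$ and $k$. Suppose that for each move $\mu$ of a load $i\le k$ we have a list of profiles, called the *witnesses* of $(\mu,k)$. We define sets $G_V$ for $V\in\mathcal V$ by induction on the dimension, and write
$$y\sim_V y'\quad\text{if}\quad y,y'\in G_V\ \text{ and }\ y'-y\in AV.$$

- If $V$ is a line, $G_V$ is a union of closed cubes of half-side $2r_{s,k}$. Their centers are $y_k(x)$ and $y_k(x^\mu)$, for all moves $\mu$ of loads $i\le k$ with $v_\mu\in V$ and all witnesses $x$ of $(\mu,k)$.
- If $\dim V\ge2$, then $y'\in G_V$ if there are proper subspaces $W,W'\in\mathcal V$ of $V$ with $W+W'=V$, and a point $y\in G_W$ with $y\sim_{W'}y'$.

> **Algorithm 1**
>
> **Input:** an instance and a profile $x^{(0)}$.
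>
> **For** $s=0,\dots,S-1$:
>
> 1. For every move $\mu$ of a load $i$ and every $k\ge i$, run $\mathrm{Search}(F_{s,\mu},s,k)$. The witnesses of $(\mu,k)$ are the returned profiles $x$ with $F_{s,\mu}(x)\le2\Psi_s(x^{(s)})+\delta_s$.
> 2. For every $k$, form the sets $G_V$. Let $\Omega_{s+1,k}$ consist of $y_k(x^{(s)})$ and all $y$ such that $y_k(x^{(s)})\sim_Vy$ for some $V\in\mathcal V$.
> 3. Run $\mathrm{Search}(\Psi_{s+1},s+1,n)$. Let $x^{(s+1)}$ minimize $\Psi_{s+1}$ among $x^{(s)}$ and the returned profiles.
>
> **Return** $x^{(S)}$.

### Stationarity

Call a profile $x$ *$s$-close* if $\mathrm{dist}(y_j(x),\Omega_{s,j})\le2r_{s,j}$ for all $j$.

**Lemma 1.** *For every $s$-close profile $x$ in the domain of $F$, the output of $\mathrm{Search}(F,s,k)$ contains a profile $\hat x$ with $F(\hat x)\le F(x)+\delta_s$ and $\|y_k(\hat x)-y_k(x)\|\le r_{s,k}$.*

**Lemma 2.** *If $p_0\sim_{V_1}p_1\sim_{V_2}\cdots\sim_{V_m}p_m$, then $p_0\sim_Vp_m$ for $V=V_1+\dots+V_m$.*

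These lemmas are proved in Appendices B and C. The second shows that no jump leaves $\Omega_{s+1,k}$. Together they give the invariants of the algorithm. To state them, let
$$\mathbb L_s:=\{x:\Psi_s(x)\le\Psi_s(x^{(s)})\}.$$

**Proposition 2.** *The following hold for $s=0,\dots,S$.*

- *(P1) $\Psi_s(x^{(s)})\le\min\Psi_s+\delta_s$ and $\Psi_s(x^{(s)})\le L(x^{(0)})$.*
- *(P2) Every $x\in\mathbb L_s$ is $s$-close.*
- *(P3) If $\mu$ is improving at $x\in\mathbb L_s$, then $h_{s,k}(y_k(x^\mu))\le h_{s,k}(y_k(x))$ for all $k$.*

The penalties may exclude the global minimizers of $L$, but by (P3) every minimizer of $\Psi_s$ is stationary for $L$. The proposition is proved in Appendix D.

### Running time

The key estimate compares two witnesses by exchanging their small loads. Write $q_k(x):=\sum_{j>k}x_j$.

**Lemma 3.** *Let $x,x'$ be witnesses of $(\mu,k)$ in iteration $s$, with $\|q_k(x)-q_k(x')\|\le\epsilon w_k/2$. Then $p:=y_k(x)-y_k(x')$ satisfies*
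$$\|\Pi_{\mathbb Rv_\mu}\,p\|\le\epsilon\|p\|+r_{s,k}.$$

The lemma is proved in Appendix E. In Appendix F it is extended from lines to all subspaces in $\mathcal V$, with the following result.

**Proposition 3.** *Each $\Omega_{s+1,k}$ is covered by $(2nB)^{2^{O(d)}}$ sets of diameter at most $r_{s,k}/\epsilon$.*

The number of sets does not depend on $s$, the ratings, or $A$. This is what keeps the dynamic program from growing between iterations.

### Connection to prior work

Trimming the states of a dynamic program goes back to the approximation schemes for knapsack [14]. Scaling is used for approximate local search in [13]. Accumulating penalties around successive iterates resembles recursive regularization in convex optimization [15]. The bound on projections that is uniform in $A$, Lemma 4(b) in Appendix F, is classical [16], [17]. The new ingredients are the exchange estimate of Lemma 3 and the construction of small sets that are closed under moves.

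## IV. Case Studies

We specialize Theorem 1 to two settings. Both corollaries are proved in Appendix H.

### A. EV charging

**Corollary 1.** *Fix $d$, and consider the model of Section II-B with nonnegative base load and shapes. For every $\zeta\in(0,1]$, an exact Nash equilibrium $x$ with $J(x)\le(1+\zeta)\min J$ can be computed in time polynomial in $\ell$, $B$, and $1/\zeta$.*

For example, a suboptimality ratio $n^{-c}$ is attainable in polynomial time for every constant $c$, at a schedule from which no EV wishes to deviate. The case $\zeta=0$ is NP-hard.

### B. Weighted congestion games

In a weighted congestion game, player $i$ has a weight $w_i$ and chooses a set of resources from its own list. The load $D_e$ of resource $e$ is the total weight of its users. Player $i$ pays the sum of $a_eD_e+b_{i,e}$ over its chosen resources, where $a_e\ge0$. The standard affine model is the case in which $b_{i,e}$ does not depend on $i$.

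**Corollary 2.** *For every fixed number of resources, an exact pure Nash equilibrium of such a game can be computed in polynomial time. The same holds for any number of resources if the total number of distinct strategies is fixed.*

This covers every fixed network, with any number of weighted players and arbitrary origins and destinations. When the network is part of the input, the problem is PLS-complete [8].

## V. Conclusions

The stationary profiles of [1] can be computed exactly in polynomial time when the number of slots is fixed and each load is a rating times a shape of polynomially bounded height. The same is true of pure equilibria of weighted affine congestion games on a fixed number of resources.

The result concerns computational complexity. The algorithm is centralized, and its exponent grows exponentially with $d$, so it is not a practical scheduler for a day of 96 slots. We do not know whether the exponent can be made independent of $d$.

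## Appendix A: Proof of Proposition 1

Let $e_0,e_1,e_2,g_0,g_1,g_2$ be the standard basis of $\mathbb R^6$, with indices read modulo 3. The integers $C$ and $K$ are fixed below. *Level* $k\in\{0,\dots,m\}$ has two loads of rating $K^k$, a leader and a follower, with states $\sigma,\tau\in\{0,\dots,4\}$. Their shapes are
$$C\sigma g_k+\pi(\sigma)e_k+(\sigma\bmod2)\,e_{k-1}\qquad\text{and}\qquad -C\tau g_k+\pi(\tau)e_k+(-1)^\tau e_{k-1},$$
where $\pi(0)=-1$, $\pi(4)=1$, and $\pi=0$ otherwise.

Call $\pi(\sigma)+\pi(\tau)$ the *signal* of the level, and $(\sigma\bmod2)+(-1)^\tau$ its *probe*. The signal is $-2$ only in state $\sigma\tau=00$, and $2$ only in state $44$. Consider the following path of states.

| $\sigma\tau$ | 00 | 10 | 11 | 21 | 22 | 32 | 33 | 43 | 44 |
|---|---|---|---|---|---|---|---|---|---|
| probe | 1 | 2 | 0 | −1 | 1 | 2 | 0 | −1 | 1 |

In states $11$ and $33$, the two shapes sum to zero.

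Give the two loads the costs $K^{2k}(\phi_k(\sigma)-C^2\sigma)$ and $K^{2k}(\phi_k'(\tau)+C^2\tau)$. The objective of level $k$ alone is then $K^{2k}E_k$, where
$$E_k=C^2(\sigma-\tau)(\sigma-\tau-1)+\text{signal}^2+\text{probe}^2+\phi_k(\sigma)+\phi_k'(\tau).$$
Each step of the path introduces a new state of one load. We can therefore choose $\phi_k,\phi'_k$ so that follower steps change $E_k$ by $-1$, and leader steps change it by $3/K$ if $k\ge1$ and by $-1$ if $k=0$. Starting from $\phi_k(0)=\phi'_k(0)=0$, this gives integer costs, with $\phi_k,\phi_k'$ bounded independently of $C$ and $K$. Fix $C$ so that every value of $E_k$ off the path exceeds every value on it by at least 1.

Suppose the loads above level $k\ge1$ sum to zero. A move at level $k$ then changes $L$ by
$$K^{2k}\cdot(\text{change in }E_k)+2K^{2k-1}\cdot(\text{change in probe})\cdot(\text{signal of level }k-1)+O(K^{2k-2}).$$
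A move at level $k-1$ changes $L$ by
$$2K^{2k-1}\cdot(\text{probe of level }k)\cdot(\text{change in signal})+O(K^{2k-2}).$$
The implied constants depend only on $C$. For a sufficiently large constant $K$, we obtain two rules.

1. Level $k$ has no improving move that leaves the path. A forward step of its follower is always improving. A forward step of its leader from $00$ or $22$ is improving exactly when level $k-1$ is at $00$. One from $11$ or $33$ is improving exactly when level $k-1$ is at $44$. The reverse of an improving step is not improving.
2. If the probe of level $k$ is positive, a load of level $k-1$ always improves by entering state 0 and never by leaving it. If the probe is negative, the same holds for state 4.

We claim the following. If the loads above level $k$ are held fixed with sum zero and level $k$ starts at $00$, then levels $0,\dots,k$ have an improving move until level $k$ reaches $44$. Reaching $44$ takes at least $2^k$ improving moves, and level $k$ then stays there.

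For $k=0$, the only improving moves follow the path. Let $k\ge1$. At $00$ the probe is positive, so improving moves exist until level $k-1$ is at $00$. Only then can the leader advance. Level $k-1$ stays at $00$ until the follower has advanced too.

Level $k$ is now at $11$, has sum zero, and cannot move until level $k-1$ reaches $44$. By induction, the sequence cannot stop before then, and this takes at least $2^{k-1}$ moves. Level $k-1$ stays at $44$ while level $k$ advances to $22$. The same argument applies from $22$ to $44$, and rule 1 keeps level $k$ at $44$.

The claim for $k=m$ proves the proposition. ∎

## Appendix B: Proof of Lemma 1

Let $F_j:=f_1+\dots+f_j$. We show that after step $j$ some kept partial profile $\hat x$ satisfies
$$\|y_j(\hat x)-y_j(x)\|\le j\eta/w_j,\qquad F_j(\hat x)\le F_j(x)+8dBn\,j\eta .$$
We also show that, if $j\ge k$, the $k$-cell of $y_k(\hat x)$ contains a point within $(k-1)\eta/w_k$ of $y_k(x)$.

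Extend the partial profile from step $j-1$ by $x_j$. Because the ratings are nonincreasing, its price is within $(j-1)\eta/w_j\le r_{s,j}$ of $y_j(x)$. It is therefore not discarded, and its term $f_j$ exceeds that of $x$ by at most $8dBn\eta$.

The extension kept for its label has no larger $F_j$, and its price differs by at most $\eta/w_j$. For $j\ge k$ it also has the same $k$-cell. This completes the induction. The lemma follows at $j=n$, since $8dBn^2\eta=\delta_s$ and $k\eta/w_k\le r_{s,k}$. ∎

## Appendix C: Proof of Lemma 2

Clearly $p_m-p_0\in AV$. Since chains can be reversed, it suffices to show $p_m\in G_V$. We use induction on $\dim V$. If $V$ is a line, all $V_j$ equal $V$ and the claim is immediate.

Let $\dim V\ge2$. Suppose first that some $V_j$ equals $V$, and take the last such $j$. By the definition of $G_V$, there is a chain $y\sim_Wy\sim_{W'}p_j$ with proper subspaces $W,W'$ whose sum is $V$. Substitute it for the first $j$ links. The endpoint and the sum of the subspaces are unchanged, so we may assume that every $V_j$ is a proper subspace of $V$.

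Let $j$ be the largest index with $V_j+\dots+V_m=V$. Then $j<m$, and $W':=V_{j+1}+\dots+V_m$ is a proper subspace of $V$. By induction, $p_j\sim_{W'}p_m$. Since $p_j\in G_{V_j}$ and $V_j+W'=V$, we get $p_m\in G_V$. ∎

## Appendix D: Proof of Proposition 2

For $s=0$, we have $\max L-\min L\le\Delta\le\delta_0$ and $w_k\|y_k(x)\|\le\Delta$ for every $x$. This gives (P1) and (P2). Property (P3) holds because there is no penalty.

Assume the three properties for some $s<S$. Since $y_k(x^{(s)})\in\Omega_{s+1,k}$ for all $k$,
$$\Psi_{s+1}(x^{(s+1)})\le\Psi_{s+1}(x^{(s)})=\Psi_s(x^{(s)})\le L(x^{(0)}).$$
As $\Psi_s\le\Psi_{s+1}$, it follows that $\mathbb L_{s+1}\subseteq\mathbb L_s$. For $x\in\mathbb L_{s+1}$, property (P1) gives $\Psi_{s+1}(x)-\Psi_s(x)\le\delta_s$. Hence
$$\mathrm{dist}(y_k(x),\Omega_{s+1,k})\le r_{s,k}=2r_{s+1,k}\qquad\text{for all }k.\tag{4}$$
This is (P2) for $s+1$. In particular, the minimizers of $\Psi_{s+1}$ are $(s+1)$-close, so Lemma 1 gives (P1) for $s+1$.

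For (P3), let $\mu$ be an improving move of load $i$ at $x\in\mathbb L_{s+1}$. The old penalties do not increase, since $x\in\mathbb L_s$. It remains to prove
$$\mathrm{dist}(y_k(x^\mu),\Omega_{s+1,k})\le\mathrm{dist}(y_k(x),\Omega_{s+1,k}).\tag{5}$$
For $k<i$ the price does not change, so let $k\ge i$. By (P3) for $s$, every difference inside an absolute value in (3) is nonpositive. Therefore
$$F_{s,\mu}(x)=2\Psi_s(x)+L(x^\mu)-L(x)\le2\Psi_s(x^{(s)}).$$
The profile $x$ is $s$-close, so Lemma 1 supplies a witness $\hat x$ of $(\mu,k)$ with $\|y_k(\hat x)-y_k(x)\|\le r_{s,k}$.

Let $y$ be a point of $\Omega_{s+1,k}$ nearest to $y_k(x)$ in the maximum norm. By (4), $y$ lies in the cube of half-side $2r_{s,k}$ about $y_k(\hat x)$. Then $y+Av_\mu$ lies in the corresponding cube about $y_k(\hat x^\mu)$, and so $y\sim_{\mathbb Rv_\mu}y+Av_\mu$. Lemma 2 gives $y+Av_\mu\in\Omega_{s+1,k}$. Since $y_k(x^\mu)=y_k(x)+Av_\mu$, inequality (5) follows. ∎

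## Appendix E: Proof of Lemma 3

Write $\Psi=\Psi_s$, $\Psi^*=\min\Psi$, $q=q_k$, and $v=v_\mu$. The move $\mu$ belongs to a load $i\le k$. Let $\theta(x)$ denote the last sum in (3). By (P1), every witness satisfies
$$[\Psi(x)-\Psi^*]+[\Psi(x^\mu)-\Psi^*]+\theta(x)\le3\delta_s,\tag{6}$$
and all three terms are nonnegative.

Let $\alpha$ be the part of $\Psi$ that depends on the first $k$ loads alone:
$$\alpha(x):=\Big\langle\sum_{j\le k}x_j,\;y_k(x)\Big\rangle+\sum_{j\le k}\big[c_j(x_j)+h_{s,j}(y_j(x))\big].$$
Take any profiles $\xi,\xi'$, and put $u=y_k(\xi)-y_k(\xi')$. The hybrid profile $(\xi_1,\dots,\xi_k,\xi'_{k+1},\dots,\xi'_n)$ has price $y_j(\xi')+u$ for every $j>k$. Its value is at least $\Psi^*$. By (2) and the Lipschitz bound on the penalties,
$$\Psi^*\le\Psi(\xi')+\alpha(\xi)-\alpha(\xi')+2\langle q(\xi'),u\rangle+\tfrac12\epsilon w_k\|u\|.\tag{7}$$

Apply (7) to the pair $(x^\mu,x'^\mu)$, for which $u=p$, and to the pair $(x',x)$, for which $u=-p$. The move does not change $q$, so adding the two inequalities gives
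$$\begin{aligned}0\le{}&[\Psi(x'^\mu)-\Psi^*]+[\Psi(x)-\Psi^*]+[\alpha(x^\mu)-\alpha(x)]-[\alpha(x'^\mu)-\alpha(x')]\\&+2\langle q(x')-q(x),p\rangle+\epsilon w_k\|p\|.\end{aligned}$$

Now $\alpha(x^\mu)-\alpha(x)$ is the sum of $2\langle v,y_k(x)\rangle$, a constant depending only on $\mu$, and a term of absolute value at most $\theta(x)$. The same holds for $x'$. Using (6) for both witnesses, and the hypothesis on $q$, we obtain
$$0\le6\delta_s+2\langle v,p\rangle+2\epsilon w_k\|p\|.$$
Interchanging $x$ and $x'$ then yields $|\langle v,p\rangle|\le3\delta_s+\epsilon w_k\|p\|$. Divide by $\|v\|\ge w_i\ge w_k$, and use $3\delta_s/w_k\le r_{s,k}$. ∎

## Appendix F: Proof of Proposition 3

We need two facts from linear algebra.

**Lemma 4.** *Let $V,W\in\mathcal V$.*

- *(a) $\|\Pi_{V+W}p\|\le\kappa(\|\Pi_Vp\|+\|\Pi_Wp\|)$ for all $p\in\mathbb R^d$.*
- *(b) $\|p\|\le\kappa\|\Pi_Vp\|$ for all $p\in AV$.*

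*Proof.* Put $\beta=2dB$, so that $\kappa=\beta^d$. Let $M$ be an integer matrix with at most $d$ rows, independent columns, and entries of absolute value at most $2B$. Its Frobenius norm is at most $\beta$, and $\det(M^\top M)\ge1$. Its smallest singular value is therefore at least $\beta^{1-d}$.

For (a), form $M$ from a basis of $V+W$ chosen among the generating vectors of $V$ and $W$. Then
$$\|\Pi_{V+W}p\|\le\beta^{d-1}\|M^\top p\|\le\beta^d(\|\Pi_Vp\|+\|\Pi_Wp\|).$$

For (b), form $M$ from a basis of generating vectors of $V$. Assume first that all $a_t>0$. Cramer's rule and the Cauchy–Binet formula give, for every $f\in\mathbb R^d$,
$$(M^\top AM)^{-1}M^\top Af=\sum_I\omega_I\,M_I^{-1}f_I,\qquad \omega_I=\frac{\det(M_I)^2\prod_{t\in I}a_t}{\det(M^\top AM)}.$$
Here $I$ ranges over the row sets for which $M_I$ is square and invertible. The $\omega_I$ are nonnegative and sum to 1. Hence $(M^\top AM)^{-1}M^\top A$ and its transpose have operator norm at most $\beta^{d-1}$.

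For $p\in AV$ we have $p=AM(M^\top AM)^{-1}M^\top p$. Thus $\|p\|\le\beta^{d-1}\|M^\top p\|\le\kappa\|\Pi_Vp\|$. Finally, for fixed $z\in V$, the inequality $\|Az\|\le\kappa\|\Pi_VAz\|$ extends by continuity to all $a_t\ge0$. ∎

Fix $s$ and $k$, and write $r=r_{s,k}$. We claim that if $\dim V\le j$, then $G_V$ is a union of at most $N_j$ pieces, such that the difference $p$ of any two points of one piece satisfies
$$\|\Pi_Vp\|\le\gamma_j(\epsilon\|p\|+r).\tag{8}$$
Here
$$N_1=2n(2B+1)^{2d}(4dnB/\epsilon+2)^d,\qquad N_j=|\mathcal V|^2N_{j-1}^3.$$

*Lines.* Group the cubes of $G_V$ by three data:

- the move $\mu$;
- whether the center is $y_k(x)$ or $y_k(x^\mu)$;
- the cell containing $q_k(x)$ in a grid of side $\epsilon w_k/(2d)$.

Since $\|q_k(x)\|_\infty\le nBw_k$, there are at most $N_1$ groups. The difference $p_0$ of two centers in one group satisfies Lemma 3. If $p$ is the difference of two points of the corresponding cubes, then $\|p-p_0\|\le4r\sqrt d$. Hence
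$$\|\Pi_Vp\|\le\epsilon\|p\|+r+8r\sqrt d,$$
which gives (8) for $j=1$.

*Induction step.* Let $\dim V=j\ge2$. Each $y'\in G_V$ arises from subspaces $W,W'$ and a point $y\in G_W$ with $y\sim_{W'}y'$. Group the points $y'$ by the pair $(W,W')$, a piece of $G_W$ containing $y$, a piece of $G_{W'}$ containing $y$, and a piece of $G_{W'}$ containing $y'$. There are at most $N_j$ groups.

Take two points of one group. Let $p'$ be their difference, and let $p$ be the difference of their associated points $y$. Put
$$E:=\gamma_{j-1}\big(\epsilon\max\{\|p\|,\|p'\|\}+r\big).$$
By induction, $\|\Pi_Wp\|$, $\|\Pi_{W'}p\|$, and $\|\Pi_{W'}p'\|$ are all at most $E$. Since $p'-p\in AW'$, Lemma 4 gives
$$\|\Pi_Vp\|\le2\kappa E,\qquad\|p'-p\|\le2\kappa E.$$
The second inequality and $2\kappa\gamma_{j-1}\epsilon\le\frac12$ imply $E\le\gamma_{j-1}(\epsilon\|p'\|+r)+E/2$. Therefore
$$\|\Pi_Vp'\|\le4\kappa E\le8\kappa\gamma_{j-1}(\epsilon\|p'\|+r),$$
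which is (8).

*Covering.* The set $\Omega_{s+1,k}$ is covered by the point $y_k(x^{(s)})$ and the intersections of the pieces of each $G_V$ with $y_k(x^{(s)})+AV$. The difference $p$ of two points in such an intersection lies in $AV$. By Lemma 4(b) and (8),
$$\|p\|\le\kappa\gamma_d(\epsilon\|p\|+r)=\tfrac14\|p\|+\frac r{4\epsilon},$$
so $\|p\|\le r/\epsilon$. The number of sets is at most
$$1+|\mathcal V|N_d\le1+(|\mathcal V|N_1)^{3^d}=(2nB)^{2^{O(d)}}.\qquad∎$$

## Appendix G: Proof of Theorem 1

*Correctness.* Let $x=x^{(S)}$, and suppose that $\mu$ is improving at $x$. Since $L$ takes integer values, (P3) gives $\Psi_S(x^\mu)\le\Psi_S(x)-1$. This contradicts (P1), because $\delta_S=\frac12$. Hence $x$ is stationary. Moreover, $L(x)\le\Psi_S(x)\le L(x^{(0)})$.

*Number of states.* Call a quantity *polynomial* if it is at most $(B\ell)^{2^{O(d)}}$. The number of moves, $S$, $1/\epsilon$, and $1/\lambda$ are all polynomial.

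By Proposition 3, and trivially for $s=0$, the set $\Omega_{s,j}$ is covered by polynomially many sets of diameter at most $2r_{s,j}/\epsilon$. The $3r_{s,j}$-neighborhood of each such set meets at most
$$\Big(\frac{64d^2Bn^2}{\epsilon\lambda}+2\Big)^d$$
$j$-cells. Every call of Search therefore uses polynomially many labels. In particular, the number of cubes in any $G_V$ with $\dim V=1$ has a polynomial bound $R$ that is the same in all iterations.

*Evaluation of the penalties.* Unfold the definition of $G_V$. Each use of the recursion involves a choice of two subspaces, three memberships in sets of smaller index dimension, and one linear condition $y'-y\in AW'$. Consequently, $\Omega_{s+1,k}$ is a union of at most $1+(|\mathcal V|R)^{3^d}$ explicitly listed projections of polyhedra, each with $2^{O(d)}$ variables and constraints.

The coefficients of these polyhedra come from $A$, the generators of subspaces in $\mathcal V$, the radius $r_{s,k}$, and prices of actual profiles. All have polynomially many bits, uniformly in $s$. The distance in the maximum norm from a price to $\Omega_{s+1,k}$ is thus computed exactly by solving polynomially many linear programs.

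Every value compared by the algorithm is obtained from polynomially many such distances and input terms. The total time is therefore $(B\ell)^{2^{O(d)}}$. ∎

## Appendix H: Proof of Corollaries 1 and 2

*Corollary 1.* Let $\rho=1+\zeta/(4n)$, and build partial profiles one load at a time. Label a partial profile by recording, for each coordinate of the nonnegative integer vector $b+\sum_{i\le j}x_i$, either that it is zero or the interval $[\rho^u,\rho^{u+1})$ that contains it. Keep one partial profile per label. For fixed $d$, the number of labels is polynomial in $\ell$ and $1/\zeta$.

By induction on $j$, some kept vector is coordinatewise at most $\rho^j$ times the corresponding vector of an optimal profile. The best complete profile $x^{(0)}$ therefore satisfies
$$J(x^{(0)})\le\rho^{2n}\min J\le(1+\zeta)\min J.$$
Apply Theorem 1 to $x^{(0)}$. ∎

*Corollary 2.* Use the indicator vectors of the strategies as shapes, so that $B=1$. For a strategy $P$ of player $i$, set
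$$c_i(w_i\mathbf 1_P)=w_i\sum_{e\in P}(a_ew_i+2b_{i,e}).$$
Then $L$ is the potential of [5], with player-specific constants. Indeed, if $D^{-i}_e$ is the load of the other players on $e$, then $L$ equals
$$2w_i\sum_{e\in P}\big(a_e(D_e^{-i}+w_i)+b_{i,e}\big)$$
plus a term independent of $P$. The stationary profiles are thus the pure Nash equilibria, and Theorem 1 applies.

If only $m$ distinct strategies occur, merge the resources that belong to exactly the same strategies, adding their coefficients. This preserves every player's cost and leaves at most $2^m$ resources. ∎
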